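\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\hat}{\widehat}

\title{Minimax composite likelihood equations for a common sub-model under unknown dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best weights for a composite likelihood depend on a joint distribution that is left unspecified, so they have to be learned from the data. We determine the cost of learning them, with the exact constant, for $m$ sub-likelihoods that share one regular marginal model and may be coupled arbitrarily. Suppose that one sub-likelihood gives asymptotic variance $\sigma^2$ and the best nonnegative weights give at most $V=\sigma^2/\kappa$. If $m\to\infty$ and $\log\kappa=o(\log m)$, the minimax variance of an equation with at most $K$ terms, selected from $n$ observations, is asymptotic to
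\[
(1-1/K)\,\Psi(V,n^{-1}\log m)+\sigma^2/K .
\]
Here $\Psi$ is the value of a variational problem involving the law of a single score. A one-pass recursion attains the bound. For symmetric scores with slowly varying tail quantiles, $\Psi$ has a closed asymptotic form as $n^{-1}\log m\to0$. For nonnegatively correlated scores, with $\kappa\ge2$ and $m/\kappa\to\infty$, we give a necessary and sufficient condition for attaining $V$. For normal margins with a common mean, superpolynomial $m$, polynomially small $V$ and $n^{-1}\log m$, and $nV/\log n\to\infty$, the estimator with unrestricted $K$ is asymptotically minimax among all estimators.
\end{abstract}

\section{Introduction}\label{sec:intro}

A composite likelihood (CL) replaces the likelihood of a large random vector by a weighted product of likelihoods for small parts of it. The idea goes back to \citet{besag} and \citet{lindsay88}, and is surveyed by \citet{varin}. One of its attractions is that the dependence between the parts need not be modelled. That same dependence, however, decides which weights are good.

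Let $X^{(1)},\dots,X^{(n)}$ be independent copies of a vector $X$ with sub-vectors $S_1,\dots,S_m$. Following the standing assumption of \citet{hf17}, we suppose that all $S_j$ have the same density $f(\cdot;\theta)$, where $\theta\in\R^p$ has true value $\theta^\ast$. The model is regular: the score $u=\nabla\log f$ satisfies the first two Bartlett identities, and the information $I(\theta)$ is finite and nonsingular. A composition rule is a vector $w\in\R^m$ with $\sum_jw_j=1$. It defines the estimating equation
\begin{equation}\label{eq:cl}
\sum_{i=1}^n\sum_{j=1}^m w_j\,u(S^{(i)}_j;\theta)=0 .
\end{equation}
Put $\psi(s;\theta)=I(\theta)^{-1}u(s;\theta)$, $Z_j=\psi(S_j;\theta^\ast)$ and $Z(w)=\sum_jw_jZ_j$. The trace of the inverse Godambe information of (\ref{eq:cl}) is
\[
V_\Pi(w)=E|Z(w)|^2 ,
\]
where $\Pi$ is the joint law of the sub-vectors and $|\cdot|$ is the Euclidean norm. The common law $\nu$ of the $Z_j$ is fixed by the sub-model. It has mean zero and second moment $\sigma^2=\mathrm{tr}\,I(\theta^\ast)^{-1}$. The rest of $\Pi$ is unknown.

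Equal weights can be very inefficient \citep{cox}, and optimal weights involve an $m\times m$ covariance matrix that is hard to estimate \citep{lindsay11}. \citet{dillon} subsample the terms, and \citet{fqh} search over binary rules. \citet{hf17} select a sparse rule by minimizing an $\ell_1$-penalized distance from the full score. They obtain asymptotic normality with growing $m$ under a compatibility condition, when the total Fisher information is $o(\log n)$; see also \citet{hf21}. These results concern particular procedures. They leave open the question that motivates them: how much efficiency can be had from $n$ observations, $m$ candidates and a budget of $K$ terms?

We answer this question in the minimax sense. The benchmark is the best nonnegative rule, which may be dense. The competing procedures may use weights of either sign and unlimited computing time. Suppose that the benchmark variance is at most $V$, and put $\kappa=\sigma^2/V$. Thus $\kappa$ is the number of independent sub-likelihoods that would give variance $V$. The results are as follows.

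\begin{itemize}
\item If $m\to\infty$ and $\log\kappa=o(\log m)$, the minimax variance over all couplings of the sub-vectors is asymptotic to $(1-1/K)\Psi(V,\delta)+\sigma^2/K$. Here $\delta=n^{-1}\log m$, and $\Psi$ is defined in (\ref{eq:psi}). There is no condition on $n$, $K$ or $p$, and the score needs only a second moment. For nonnegatively correlated scores, the same formula with $\delta=n^{-1}\log(m/\kappa)$ gives the limiting efficiency whenever $m/\kappa\to\infty$ (Theorem \ref{thm:main} and Corollary \ref{cor:exact}).
\item Let $\tau(\delta)$ be the part of $\sigma^2$ contributed by the largest fraction $\delta$ of the values of $|Z_j|$. If $\nu$ is symmetric with slowly varying tail quantiles, then
\[
\Psi(V,\delta)\sim\big\{\sqrt V+\sqrt{2\tau(\delta)}\big\}^2\qquad(\delta\to0).
\]
For every $\nu$, in either setting above and with $\kappa\ge2$, the variance $V$ is attainable if and only if $K/\kappa\to\infty$ and $\tau(\delta)=o(V)$ (Theorem \ref{thm:tail} and Corollary \ref{cor:iff}).
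\item For normal margins with a common mean, in the range of $(n,m,V)$ given in Theorem \ref{thm:normal}, no estimator of any kind improves asymptotically on the bound with $K=\infty$.
\end{itemize}
The upper bounds hold for every design with a common marginal sub-model. The lower bounds let the coupling be arbitrary, as it is when the sub-vectors do not overlap.

The closest earlier work is on convex aggregation. Its minimax rates are known up to constants \citep{jn,tsybakov}, and bounds that improve when the best risk is small are given by \citet{sst}. For bounded inputs, \citet{kw} proved an upper bound of the displayed square-root form for the exponentiated gradient algorithm, along with lower bounds for adversarial sequences. \citet{zhou} prove an upper bound of that form for jointly Gaussian data. For sparse Gaussian regression, \citet{verzelen} gives minimax rates and \citet{guo} a sharp constant. Our recursion is the implicit form of the Kivinen--Warmuth update, with an added term that exploits the known margins. We reduce it to $K$ terms by Maurey's sampling argument \citep{pisier}. The lower bounds use sparse priors in the manner of \citet{dj} and \citet{ingster}. What is new, to our knowledge, is the variational problem (\ref{eq:psi}) and the fact that it is exact for every sub-model. Its feasible points yield least favourable joint laws, and its dual variables yield an optimal procedure.

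Section \ref{sec:method} sets up the problem and the procedure. Section \ref{sec:prop} proves the general results, and Section \ref{sec:ex} treats special models. Section \ref{sec:final} discusses limitations. Four technical lemmas are in the appendix.

\section{Main methodology}\label{sec:method}

For random vectors we write $\langle Y,Y'\rangle=E(Y^TY')$ and $\|Y\|^2=\langle Y,Y\rangle$. For a law $P$ on $\R^p$, $\mu(P)$ is its mean and $Pa=\int a\,dP$. The Kullback--Leibler divergence is $\KL$, and the quadratic Wasserstein distance is $W_2$. For a probability vector $w\in\R^m$ put $H(w)=\sum_jw_j\log(mw_j)$, so that $H(w)\le\log m$.

\subsection{The selection problem}

Fix $0<V\le\sigma^2$. Let $\cP(V)$ be the set of joint laws $\Pi$ with margins $f(\cdot;\theta^\ast)$ such that $V_\Pi(w)\le V$ for some probability vector $w$. Let $\cP_+(V)$ be the subset in which $\langle Z_j,Z_k\rangle\ge0$ for all $j,k$.

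A selection procedure maps the sample, possibly with randomization, to a rule $\hat w$ with at most $K$ nonzero elements, where $1\le K\le\infty$. The minimax variances are
\[
R=\inf_{\hat w}\sup_{\Pi\in\cP(V)}E\,V_\Pi(\hat w),\qquad
R_+=\inf_{\hat w}\sup_{\Pi\in\cP_+(V)}E\,V_\Pi(\hat w).
\]
In these definitions the procedure may use $\theta^\ast$ and $V$, which only strengthens the lower bounds. Section \ref{sec:estep} replaces $\theta^\ast$ by a preliminary estimate, and Corollary \ref{cor:adapt} deals with unknown $V$.

\subsection{A variational problem for one sub-likelihood}

For $V,\delta\ge0$ define
\begin{equation}\label{eq:psi}
\Psi(V,\delta)=\sup\Big\{\|\mu(Q)\|^2:\ EP=EQ=\nu,\ \ \|\mu(P)\|^2\le V,\ \ E\,\KL(P\|Q)\le\delta\Big\},
\end{equation}
where $(P,Q)$ ranges over pairs of random probability measures on $\R^p$. We write $\Psi_\nu$ when the law has to be shown, and put
\[
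\Psi_K(V,\delta)=(1-1/K)\,\Psi(V,\delta)+\sigma^2/K .
\]

To interpret (\ref{eq:psi}), think of $(P,Q)$ as a common factor, drawn afresh for each observation. A few useful scores are drawn independently from $P$, and all the others from $Q$. The first constraint gives every score the correct margin. The second says that averaging many useful scores gives variance about $V$ or less. The third, with $\delta=n^{-1}\log m$, keeps the useful scores hidden among the $m$ candidates. A procedure that cannot find them is left with variance $\|\mu(Q)\|^2$.

\subsection{Sequential selection and one-step estimation}\label{sec:alg}

Like the method of \citet{hf17}, the procedure has a truncation step and an estimation step. Its tuning consists of numbers $\alpha,\beta>0$, a rounding or clipping map $g:\R^p\to\cZ\subset\R^p$, and a function $a:\cZ\to\R$. Let $Z^{(i)}_j=\psi(S^{(i)}_j;\tilde\theta)$, where $\tilde\theta$ is a preliminary estimate. Until Section \ref{sec:estep} we take $\tilde\theta=\theta^\ast$.

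\begin{itemize}
\item[1)] \emph{T-Step.} Start from $w^{(1)}=(1/m,\dots,1/m)$. With $z_{ij}=g(Z^{(i)}_j)$, let $w^{(i+1)}$ be the probability vector minimizing
\begin{equation}\label{eq:update}
\alpha\Big|\sum_jw_jz_{ij}\Big|^2+\sum_jw_j\,a(z_{ij})+\beta\,\KL(w\|w^{(i)}).
\end{equation}
Let $\hat w^{(i)}$ be the vector of relative frequencies of $K$ independent draws from $w^{(i)}$; for $K=\infty$ take $\hat w^{(i)}=w^{(i)}$. If a single rule is wanted, return $\hat w^{(i)}$ for $i$ uniform on $\{1,\dots,n\}$.
\item[2)] \emph{E-Step.} Put
\begin{equation}\label{eq:estep}
\hat\theta=\tilde\theta+\frac1n\sum_{i=1}^nZ^{(i)}(\hat w^{(i)}).
\end{equation}
\end{itemize}
The vector $w^{(i)}$ depends only on earlier observations. Expanding the square of the average of $K$ draws therefore gives
\begin{equation}\label{eq:thin}
\|Z^{(i)}(\hat w^{(i)})\|^2=(1-1/K)\,\|Z^{(i)}(w^{(i)})\|^2+\|Z^{(i)}_1\|^2/K .
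\end{equation}

For a fixed rule, the middle term of (\ref{eq:update}) has a mean that does not depend on the rule, so it acts as a control variate. With raw scores as inputs, $\alpha=1/2$ and $a(z)=-|z|^2$, the first two terms are the contribution of one observation to the unpenalized criterion of \citet{hf17}.

\subsection{Computational aspects}

The first-order conditions for (\ref{eq:update}) give
\[
w^{(i+1)}_j\ \propto\ w^{(i)}_j\exp\big[-\{a(z_{ij})+2\alpha x_i^Tz_{ij}\}/\beta\big],
\]
where $x_i\in\R^p$ minimizes the strictly convex function
\[
\alpha|x|^2+\beta\log\sum_jw^{(i)}_j\exp\big[-\{a(z_{ij})+2\alpha x^Tz_{ij}\}/\beta\big].
\]
Each gradient costs $O(mp)$ operations. Every score is evaluated once per observation, and no $m\times m$ matrix is formed. In general the tuning comes from a separation argument, and we do not bound the cost of finding it. Section \ref{sec:tail} gives an explicit tuning that attains all the closed-form upper bounds in this paper.

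\section{Properties}\label{sec:prop}

\subsection{Optimality of the composition rule}

We begin with a guarantee for the recursion. It tolerates a small error in the marginal law, which is needed when $\theta^\ast$ is estimated.

\begin{proposition}\label{prop:upper}
Given $\nu$ and $v,\delta,\varepsilon>0$, there is a tuning with the following property. Let the rows $(Z^{(i)}_1,\dots,Z^{(i)}_m)$ be i.i.d., and let all their entries have one law within $W_2$-distance $\varepsilon$ of $\nu$. If a probability vector $w^\ast$ satisfies $H(w^\ast)\le n\delta$ and $\|Z^{(1)}(w^\ast)\|^2\le v$, then
\[
\Big\{\frac1n\sum_{i=1}^n\|Z^{(i)}(w^{(i)})\|^2\Big\}^{1/2}\le\Big(1+\frac{5\varepsilon}{\sqrt v}\Big)\sqrt{\Psi(v,\delta)}+6\varepsilon .
\]
\end{proposition}

\begin{proof}
Choose a finite set $\cZ$ with $\int\mathrm{dist}(z,\cZ)^2\,d\nu\le\varepsilon^2$, and let $g$ be a nearest-point map onto it. The distance to $\cZ$ is 1-Lipschitz, so $\|Z^{(i)}_j-z_{ij}\|\le2\varepsilon$. Hence $\|\sum_jw^\ast_jz_{ij}\|^2\le v'=(\sqrt v+2\varepsilon)^2$. Also, the common law $\nu'$ of the $z_{ij}$ belongs to the compact convex set $\cN$ of laws on $\cZ$ within distance $3\varepsilon$ of $\nu$.

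Put $\sqrt B=(1+5\varepsilon/\sqrt v)\sqrt{\Psi(v,\delta)}+4\varepsilon$. By Lemma \ref{lem:psi}, $B>\sup_{\nu''\in\cN}\Psi_{\nu''}(v',\delta)$. Take $\alpha,\beta,a,b$ from Lemma \ref{lem:dual}, applied to $(\cN,v',\delta,B)$, and take expectations in Lemma \ref{lem:regret}. Since $w^{(i)}$ is independent of row $i$, the terms in $a$ and $b$ contribute $\nu'(a+b)\le0$ for each $i$. Thus
\[
\frac1n\sum_i\Big\|\sum_jw^{(i)}_jz_{ij}\Big\|^2\le(B-\alpha v'-\beta\delta)+\beta H(w^\ast)/n+\alpha v'\le B .
\]
By Jensen's inequality, undoing the rounding adds at most $2\varepsilon$ to the square root.
\end{proof}

The next theorem is the main result. Put
\[
\delta_0=\frac{\log m}{n},\qquad \delta_+=\frac{\log(m/\kappa)}{n}.
\]

\begin{theorem}\label{thm:main}
Let $m>\kappa$.
\begin{itemize}
\item[(i)] For all $n$ and $K$, we have $R\le\Psi_K(V,\delta_0)$ and $R_+\le\Psi_K(V,\delta_+)$. The T-Step comes arbitrarily close to these bounds.
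\item[(ii)] For every $\eta\in(0,1/10)$ there are $\gamma>0$ and $M_0$, depending only on $\eta$, such that whenever $m/\kappa\ge M_0$,
\[
R\ \ge\ R_+\ \ge\ (1-10\eta)\min\big\{\Psi_K(V,\delta_+),\ (m/\kappa)^\gamma\,V\big\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $w^\ast$ be a probability vector with $V_\Pi(w^\ast)\le V$. We always have $H(w^\ast)\le n\delta_0$. In $\cP_+(V)$ we also have $\sigma^2|w^\ast|^2\le V$, so Jensen's inequality gives $H(w^\ast)\le\log(m|w^\ast|^2)\le n\delta_+$. Since $E\,V_\Pi(\hat w^{(i)})=\|Z^{(i)}(\hat w^{(i)})\|^2$, the claim follows from (\ref{eq:thin}) and Proposition \ref{prop:upper}, with $v=V$ and $\varepsilon\to0$.

(ii) Rescale so that $\sigma=1$ and $V=1/\kappa$. Write $D=\log(m/\kappa)$ and $\Psi=\Psi(V,\delta_+)$. It is enough to construct laws for $(Z_1,\dots,Z_m)$. Each $S_j$ can then be drawn independently from its conditional law given $Z_j$, which only adds randomization.

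\emph{Step 1: a regular feasible pair.} Choose $(P^\circ,Q^\circ)$ feasible in (\ref{eq:psi}) with $\|\mu(Q^\circ)\|^2\ge(1-\eta)\Psi$. Replace $P^\circ$ by the mixture $(1-c)P^\circ+cQ^\circ$, where the constant $c\in[0,1]$ minimizes the norm of the mean. The pair stays feasible by convexity, and the first-order condition gives $\langle\mu(P^\circ),\mu(Q^\circ)\rangle\ge\|\mu(P^\circ)\|^2$. Now put
\[
P=(1-\eta)P^\circ+\eta\nu,\qquad Q=(1-\eta)\{(1-\eta)Q^\circ+\eta\nu\}+\eta P,
\]
and let $x=\mu(P)$, $y=\mu(Q)$ and $B=\|y\|^2$. Then $EP=EQ=\nu$. By construction and joint convexity of $\KL$,
\begin{equation}\label{eq:reg1}
dP/dQ\le1/\eta,\qquad E\,\KL(P\|Q)\le(1-\eta)^2D/n .
\end{equation}
Moreover $x=(1-\eta)\mu(P^\circ)$ and $y=(1-\eta)\{(1-\eta)\mu(Q^\circ)+\eta\mu(P^\circ)\}$, so
\begin{equation}\label{eq:reg2}
\|x\|^2\le(1-\eta)V,\qquad\langle x,y\rangle\ge\|x\|^2,\qquad(1-\eta)^5\Psi\le B\le1-\eta .
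\end{equation}
In particular $\|x\|^2\le B$ and $\|x-y\|^2\le B$.

\emph{Step 2: a prior on joint laws.} Let $\xi_1,\dots,\xi_m$ be independent Bernoulli variables with mean $\pi=2\kappa/(\eta m)$. For large $M_0$ we have $\pi\le1/2$. Under $\Pi_\xi$, an observation is generated by drawing $(P,Q)$ and then drawing the $Z_j$ independently, from $P$ if $\xi_j=1$ and from $Q$ otherwise. All margins equal $\nu$, and $\langle Z_j,Z_k\rangle\ge0$ by (\ref{eq:reg2}). For any rule $w$, with $s=\sum_jw_j\xi_j$,
\begin{equation}\label{eq:var}
\begin{split}
V_{\Pi_\xi}(w)&=\|y+s(x-y)\|^2+\sum_jw_j^2\{1-\xi_j\|x\|^2-(1-\xi_j)B\}\\
&\ge(1-|s|)_+^2\,B+(1-B)|w|^2 .
\end{split}
\end{equation}
Let $N=\sum_j\xi_j$. Equal weights on $\{j:\xi_j=1\}$ give variance at most $(1-\eta)V+1/N$. Hence $\Pi_\xi\in\cP_+(V)$ when $N\ge\kappa/\eta$. By Chebyshev's inequality this event has probability at least $1-2\eta$.

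\emph{Step 3: the useful scores stay hidden.} Let $\mathcal F$ be generated by the data, the randomization and the $n$ draws $(P_i,Q_i)$. Given $\mathcal F$, the $\xi_j$ are independent with means
\[
p_j=\frac{\pi\Lambda_j}{1-\pi+\pi\Lambda_j},\qquad\Lambda_j=\prod_{i=1}^n\frac{dP_i}{dQ_i}(Z^{(i)}_j).
\]
Choose $\lambda\in(0,1]$, depending only on $\eta$, with $(1+\lambda)\eta^{-\lambda}\le1/(1-\eta)$. Lemma \ref{lem:renyi} and (\ref{eq:reg1}) give $E(\Lambda_j^\lambda\mid\xi_j=1)\le e^{\lambda(1-\eta)D}$. Also
\[
p_j\le\min(1,2\pi\Lambda_j)\le(2\pi\Lambda_j)^\lambda,\qquad 2\pi=4e^{-D}/\eta .
\]
So $T=\sum_jp_j^2$ satisfies
\[
ET=\sum_jE(p_j\xi_j)=m\pi\,E(p_1\mid\xi_1=1)\le8\eta^{-2}\kappa\,e^{-\lambda\eta D}.
\]
Take any selection procedure $\hat w$ and put $s=\sum_j\hat w_j\xi_j$. By the Cauchy--Schwarz inequality and $p_j\le\sqrt T$,
\[
E(s^2\mid\mathcal F)\le\Big(\sum_j\hat w_jp_j\Big)^2+\sum_j\hat w_j^2p_j\le|\hat w|^2(T+\sqrt T).
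\]
Since $\kappa\ge1$, this gives $E(s^2/|\hat w|^2)\le11\eta^{-2}\kappa e^{-\lambda\eta D/2}$. By Markov's inequality, with probability at least $1-\eta$,
\begin{equation}\label{eq:hidden}
s^2\le11\eta^{-3}\kappa\,e^{-\lambda\eta D/2}\,|\hat w|^2 .
\end{equation}

\emph{Step 4: conclusion.} Suppose that (\ref{eq:hidden}) holds. If $|s|\le\eta$, use $|\hat w|^2\ge1/K$ in (\ref{eq:var}) to get
\[
V_{\Pi_\xi}(\hat w)\ge(1-\eta)^2\{(1-1/K)B+1/K\}\ge(1-\eta)^7\,\Psi_K(V,\delta_+).
\]
If $|s|>\eta$, then (\ref{eq:reg2}), (\ref{eq:var}) and (\ref{eq:hidden}) give
\[
V_{\Pi_\xi}(\hat w)\ge\eta|\hat w|^2\ge\eta^6e^{\lambda\eta D/2}V/11\ge e^{\gamma D}V
\]
for $\gamma=\lambda\eta/4$ and $M_0$ large. With probability at least $1-3\eta$, both (\ref{eq:hidden}) and $\Pi_\xi\in\cP_+(V)$ hold. The maximal risk is at least $E[V_{\Pi_\xi}(\hat w)\,1\{\Pi_\xi\in\cP_+(V)\}]$, and $(1-3\eta)(1-\eta)^7\ge1-10\eta$. This proves (ii).
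\end{proof}

\begin{corollary}\label{cor:exact}
Let the sub-model, $p$, $n$, $K$ and $V$ vary with $m$ in any way.
\begin{itemize}
\item[(i)] If $m/\kappa\to\infty$, then $V/R_+=V/\Psi_K(V,\delta_+)+o(1)$.
\item[(ii)] If $m\to\infty$ and $\log\kappa=o(\log m)$, then $R\sim R_+\sim\Psi_K(V,\delta_0)$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem \ref{thm:main} because $\Psi_K\ge V$. In (ii), for each fixed $\gamma$ we eventually have $(m/\kappa)^\gamma V\ge\sigma^2\ge\Psi_K$. Also $\delta_+/\delta_0\to1$, and $\Psi_K(V,\delta_+)\ge(\delta_+/\delta_0)\Psi_K(V,\delta_0)$ by Lemma \ref{lem:psi}.
\end{proof}

The two costs separate. The sample size enters only through $\Psi$, and the budget adds $(\sigma^2-\Psi)/K$. The lower bound allows any procedure, so negative weights and exhaustive search give no first-order gain over the recursion in the worst case.

\subsection{Closed forms and the threshold for full efficiency}\label{sec:tail}

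Define the tail quantile and the tail second moment of the score by
\[
r(s)=\inf\{x\ge0:\nu(|z|>x)\le s\},\qquad\tau(\delta)=\int_0^{\delta\wedge1}r(s)^2\,ds .
\]

\begin{theorem}\label{thm:tail}
\begin{itemize}
\item[(i)] For every $\nu$, $0\le V\le\sigma^2$ and $\delta>0$,
\[
V+\frac19\Big(1-\frac V{\sigma^2}\Big)\tau(\delta)\ \le\ \Psi(V,\delta)\ \le\ \big\{\sqrt V+\sqrt{6\tau(\delta)}\big\}^2 .
\]
\item[(ii)] Let $\nu$ be fixed and invariant under $z\mapsto-z$, and let $r$ be slowly varying at $0$. Then, as $\delta\to0$ and uniformly in $0\le V\le\sigma^2$,
\[
\Psi(V,\delta)\sim\big\{\sqrt V+\sqrt{2\tau(\delta)}\big\}^2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} For $\delta\ge1$ we have $\Psi\le\sigma^2=\tau(\delta)$, so let $\delta<1$. Put $r=r(\delta)$, and let $g$ be the projection onto the ball of radius $r$. The clipping error $e=\|Z_1-g(Z_1)\|$ satisfies
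\begin{equation}\label{eq:clip}
e^2=\int_0^\delta\{r(s)-r\}^2ds\le\tau(\delta)-\delta r^2 .
\end{equation}
Pinsker's inequality gives $|Pg-Qg|^2\le2r^2\KL(P\|Q)$. For a feasible pair, Jensen's inequality gives $\|\mu(P)-Pg\|\le e$, and likewise for $Q$. Hence
\begin{equation}\label{eq:pinsker}
\sqrt{\Psi(V,\delta)}\le\sqrt V+r\sqrt{2\delta}+2e .
\end{equation}
The upper bound in (i) follows from (\ref{eq:clip}) and the Cauchy--Schwarz inequality. In (ii), Karamata's theorem \citep{bgt} gives $\tau(\delta)\sim\delta r^2$. Then $e^2=o(\tau(\delta))$, and (\ref{eq:pinsker}) is the required bound.

\emph{Lower bound in (i).} We may assume $\delta\le1$. Realize $Z\sim\nu$ together with a uniform variable $U$ such that $|Z|=r(U)$. Write $[z]$ for the point mass at $z$, and $\nu^c$ for the law of $Z$ given $U>\delta$. Take $P=\nu$ and
\[
Q=\tfrac23\nu+\tfrac13[Z]\ \text{ if }U\le\delta,\qquad Q=\tfrac23\nu+\tfrac13\nu^c\ \text{ otherwise}.
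\]
Then $EQ=\nu$, $\mu(P)=0$ and $\|\mu(Q)\|^2\ge\tau(\delta)/9$. In the first case $\KL(P\|Q)\le\log(3/2)$. In the second, it is at most the divergence between Bernoulli laws with means $\delta$ and $2\delta/3$, which is at most $\delta\log(3/2)$. So $E\,\KL(P\|Q)\le\delta$. Using this pair with probability $1-V/\sigma^2$, and $P=Q=[Z]$ otherwise, gives the bound.

\emph{Lower bound in (ii).} It suffices to consider sequences with $\delta\to0$ and $V/\tau(\delta)\to\ell^2\in[0,\infty]$. If $\ell=\infty$, use $\Psi\ge V$. Otherwise fix $\eta\in(0,1)$, and put $x=(1-\eta)c\ell$ and $y=(1-\eta)c(\ell+\sqrt2)$. As $c\to0$, the divergence between the laws on $\{-1,1\}$ with means $x$ and $y$ is asymptotic to $(y-x)^2/2=(1-\eta)^2c^2$. Fix $c>0$ so small that it is at most $c^2$.

By symmetry we may assume that $(Z,U)$ and $(-Z,U)$ have the same law. If $U\le\delta/c^2$, take
\[
P=\tfrac{1+x}2[Z]+\tfrac{1-x}2[-Z],\qquad Q=\tfrac{1+y}2[Z]+\tfrac{1-y}2[-Z].
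\]
Otherwise take $P=Q=([Z]+[-Z])/2$. Then $EP=EQ=\nu$ and $E\,\KL(P\|Q)\le\delta$. Since $\tau(\delta/c^2)\sim\tau(\delta)/c^2$, we have $\|\mu(P)\|^2=x^2\tau(\delta/c^2)\le V$ eventually, and $\|\mu(Q)\|^2\sim(1-\eta)^2(\ell+\sqrt2)^2\tau(\delta)$. Now let $\eta\to0$.
\end{proof}

\begin{corollary}\label{cor:iff}
Let $\kappa\ge2$ and $m/\kappa\to\infty$. Then $R_+/V\to1$ if and only if
\[
K/\kappa\to\infty\qquad\text{and}\qquad\tau(\delta_+)/V\to0 .
\]
If also $\log\kappa=o(\log m)$, the same holds with $R$ and $\delta_0$ in place of $R_+$ and $\delta_+$.
\end{corollary}

\begin{proof}
By Corollary \ref{cor:exact}, the question is whether $\Psi_K/V\to1$. We have $\Psi_K\ge\Psi\ge V+\tau/18$ and $\Psi_K\ge V\{1+(\kappa-1)/K\}$, so both conditions are necessary. They are sufficient because $\Psi_K\le(\sqrt V+\sqrt{6\tau})^2+V\kappa/K$.
\end{proof}

The proof of Theorem \ref{thm:tail} also supplies an explicit tuning. Clip at a radius $r>0$, and for $c>0$ take
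\begin{equation}\label{eq:explicit}
a=0,\qquad\alpha=1+c,\qquad\beta=2r^2(1+1/c).
\end{equation}
We have $|y|^2\le(1+c)|x|^2+(1+1/c)|x-y|^2$. With Pinsker's inequality, this shows that the hypothesis of Lemma \ref{lem:regret} holds with $c_0=0$ and $b=0$. So if $H(w^\ast)\le n\delta$ and $\|Z(w^\ast)\|^2\le V$,
\begin{equation}\label{eq:kw}
\Big\{\frac1n\sum_i\|Z^{(i)}(w^{(i)})\|^2\Big\}^{1/2}\le\big\{(1+c)(\sqrt V+e)^2+2r^2\delta(1+1/c)\big\}^{1/2}+e .
\end{equation}
For $r=r(\delta)$ and $c=r\sqrt{2\delta}/(\sqrt V+e)$, this is the right side of (\ref{eq:pinsker}). If $r(\delta)=0$, then $e=\sigma$ and every nonnegative rule meets that bound. When $e=0$, (\ref{eq:kw}) is the bound of \citet{kw}. The same tuning can be used to adapt to $V$.

\begin{corollary}\label{cor:adapt}
Let $m,n\ge2$, $0<c\le1/2$ and $L=1+\lceil c^{-1}\log n\rceil$. There is a selection procedure with at most $K$ terms, not using $V$, whose risk on $\cP(V)$ is at most
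\[
(1+Cc)\,\Psi_K(V,\delta_0)+C\tau(n^{-1}\log L)/c
\]
for every $V\in[\sigma^2/n,\sigma^2]$. Here $C$ is an absolute constant.
\end{corollary}

\begin{proof}
Put $\delta'=n^{-1}\log L$. We may assume $r(\delta')>0$, since otherwise $\tau(\delta')=\sigma^2$. Run $L$ recursions, tuned for $V_l=\sigma^2e^{-cl}$, $0\le l<L$. For the $l$ with $V\le V_l<e^cV$, Proposition \ref{prop:upper} with small $\varepsilon$ and Lemma \ref{lem:psi} bound the average risk by $(1+c)e^c\Psi(V,\delta_0)$.

Use the $L$ weighted scores as inputs to a second recursion, tuned by (\ref{eq:explicit}) with $r=r(\delta')$. Their clipping errors are at most $e$, because $(|z|-r)_+^2$ is convex. Lemma \ref{lem:regret} holds for arbitrary arrays. Taking $w^\ast$ to be the point mass at $l$, we obtain (\ref{eq:kw}) with $\delta'$ for $\delta$ and the risk of recursion $l$ for $V$. Finally use $e^2+r^2\delta'\le\tau(\delta')$, and apply (\ref{eq:thin}) to the combined weights.
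\end{proof}

\subsection{Asymptotic behavior of the one-step estimator}\label{sec:estep}

Now fix the sub-model and $\theta^\ast$, and let $m$, $K$ and $V$ vary with $n$, with $m>\kappa$. Write $\nu_\theta$ for the law of $\psi(S;\theta)$ under $f(\cdot;\theta)$. We assume the following for $\theta$ near $\theta^\ast$, with expectations taken under $\theta^\ast$.
\begin{itemize}
\item[C.1] Both $\|\psi(S;\theta)-\psi(S;\theta^\ast)\|$ and $W_2(\nu_\theta,\nu_{\theta^\ast})$ are at most $c_1|\theta-\theta^\ast|$.
\item[C.2] $|\theta+E\psi(S;\theta)-\theta^\ast|\le c_2|\theta-\theta^\ast|^2$.
\end{itemize}
These are smoothness conditions on one sub-likelihood. They do not restrict the dependence.

\begin{theorem}\label{thm:estep}
Assume \emph{C.1} and \emph{C.2}. Let $\tilde\theta$ be independent of the sample, and let $\rho_n>0$ satisfy $\rho_n^2+c_2^2n\rho_n^4=o(V)$. Tune the T-Step by Proposition \ref{prop:upper}, using $\nu_{\tilde\theta}$, $\delta_0$, $\varepsilon=(\rho_n\sqrt V)^{1/2}$ and $v=(\sqrt V+\varepsilon)^2$. Then, on the event $|\tilde\theta-\theta^\ast|\le\rho_n$ and uniformly over $\cP(V)$,
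\[
n\,E\big(|\hat\theta-\theta^\ast|^2\,\big|\,\tilde\theta\big)\le\{1+o(1)\}\,\Psi_K(V,\delta_0).
\]
The same holds over $\cP_+(V)$ with $\delta_+$ in place of $\delta_0$.
\end{theorem}

\begin{proof}
Condition on $\tilde\theta$, and let $\delta$ be $\delta_0$ or $\delta_+$. The weights sum to one, so each summand in (\ref{eq:estep}) has mean $E\psi(S;\tilde\theta)$ given the past. Orthogonality of martingale differences and C.2 give
\[
nE|\hat\theta-\theta^\ast|^2\le c_2^2n\rho_n^4+\frac1n\sum_i\|Z^{(i)}(\hat w^{(i)})\|^2 .
\]
Note that $\rho_n=o(\varepsilon)$ and $\varepsilon=o(\sqrt V)$. By C.1, the law of the inputs is within $2c_1\rho_n$ of $\nu_{\tilde\theta}$, and $\|Z^{(i)}(w^\ast)\|\le\sqrt V+c_1\rho_n$. So Proposition \ref{prop:upper} applies for large $n$. Lemma \ref{lem:psi} gives $\Psi_{\nu_{\tilde\theta}}(v,\delta)\le\{1+o(1)\}\Psi(V,\delta)$, and the remaining errors are negligible because $\Psi(V,\delta)\ge V$. The claim follows from (\ref{eq:thin}), since $\|Z^{(i)}_1\|\to\sigma$.
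\end{proof}

Suppose that $\kappa=o(n)$ and that the sub-model has a root-$n$ consistent estimator. Apply that estimator to a single sub-vector, on $n_0$ reserved observations with $\sqrt{n\kappa}\ll n_0\ll n$. For a suitable $\rho_n$, the event in Theorem \ref{thm:estep} then has probability tending to one. By Lemma \ref{lem:psi}, reserving these observations changes the bound by a factor $1+o(1)$. The information may therefore grow almost as fast as $n$.

\section{Examples for special families of models}\label{sec:ex}

\subsection{The effect of the tails of the score}

Let the sub-model be fixed, $\kappa\ge2$, $K/\kappa\to\infty$ and $D=\log(m/\kappa)\to\infty$. Corollary \ref{cor:iff} gives the following necessary and sufficient conditions for $R_+/V\to1$.
\begin{center}
\begin{tabular}{lll}
\hline
Score & Order of $\tau(\delta)$ & Condition\\
\hline
Bounded, as for categorical data & $\delta$ & $n\gg\kappa D$\\
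Normal mean & $\delta\log(1/\delta)$ & $n\gg\kappa(\log\kappa)D$\\
Correlation of a normal pair & $\delta\log^2(1/\delta)$ & $n\gg\kappa(\log\kappa)^2D$\\
$\nu(|z|>x)\asymp x^{-k}$, $k>2$ & $\delta^{1-2/k}$ & $n\gg\kappa^{k/(k-2)}D$\\
\hline
\end{tabular}
\end{center}
Sub-models with the same Fisher information can thus require very different sample sizes.

For binary variables with success probability $\theta^\ast=1/2$, we have $|Z_j|=\sigma$. The explicit tuning then guarantees, on $\cP_+(V)$ and for every $n$, an efficiency of at least
\[
\big\{(1+\sqrt{2\kappa D/n})^2+\kappa/K\big\}^{-1}.
\]
This is the limiting minimax efficiency when $\kappa$, $D$ and $n/D$ tend to infinity. In that limit, an efficiency of 90\% needs about $680\,\kappa D$ observations even with $K=\infty$.

\subsection{Common location of normal variates}

Let $X_j\sim N(\theta,1)$ for every $j$, without assuming joint normality. Here $Z_j=X_j-\theta$ and $\tau(\delta)\sim2\delta\log(1/\delta)$. The logarithm comes from the tails, so one might hope to remove it by using robust scores or some other nonlinear estimator. The next theorem rules this out.

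\begin{theorem}\label{thm:normal}
Fix $c>0$ and put $\delta=n^{-1}\log m$. Suppose that $\log n=o(\log m)$, $\max(\delta,V)\le n^{-c}$ and $nV/\log n\to\infty$. Then
\[
\inf_{\hat\theta}\ \sup\ nE(\hat\theta-\theta)^2\ \sim\ \big\{\sqrt V+2\sqrt{\delta\log(1/\delta)}\big\}^2 .
\]
The infimum is over all estimators. The supremum is over $\theta\in\R$ and all joint laws with $N(\theta,1)$ margins under which some convex combination of the $X_j$ has variance at most $V$. The E-Step with $K=\infty$ attains the limit.
\end{theorem}

\begin{proof}
\emph{Upper bound.} C.1 holds with $c_1=1$, and C.2 with $c_2=0$. Choose $n_0=o(n)$ with $n_0V/\log n\to\infty$. Let $\tilde\theta$ be the mean of $X_1$ over $n_0$ reserved observations, and take $\rho_n=2\sqrt{(\log n)/n_0}$. The event $|\tilde\theta-\theta|>\rho_n$ has probability at most $2n^{-2}$, and on it the conditional mean squared error is at most $1/(n-n_0)$. Theorems \ref{thm:estep} and \ref{thm:tail}(ii) give the bound. It is uniform in $\theta$ by translation equivariance.

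\emph{Lower bound: construction.} Fix $\eta\in(0,1)$. Let $\phi$ be the standard normal law conditioned on $|z|\le2\sqrt{\log n}$. The excluded mass is at most $2n^{-2}$, and the variance of $\phi$ is $s^2=1-o(1/n)$. Put
\[
q=\{V+\tau(\delta)\}\log^2n,
\]
so that $q\to0$ and $nq\to\infty$. Let $\nu_+$ and $\nu_-$ be $\phi$ conditioned on its upper and lower tails of mass $q/2$, and let $r=\mu(\nu_+)$. Then
\[
\{1-o(1)\}\sqrt{2\log(1/q)}\le r\le2\sqrt{\log n}.
\]
Put $\nu_0=(\nu_++\nu_-)/2$ and $A=(\nu_+-\nu_-)/(2r)$. The signed measure $A$ has total mass $0$, first moment $1$ and variation $|A|=\nu_0/r$. Define
\[
x=\sqrt{(1-\eta)V/q},\qquad y=x+(1-\eta)\,r\sqrt{2\delta/q},\qquad B=qy^2 .
\]
Since $\delta\le n^{-c}$, we have $r^2\delta=O(\tau(\delta))$. Hence $B=O(V+\tau(\delta))=o(1)$ and $y=O(1/\log n)$.

Consider $\theta=h\sqrt{B/n}$ with $h$ in a fixed bounded set, and put $t=h/\sqrt{nq}$, so that $\theta=qty$. For each observation draw $\omega\in\{-1,0,1\}$, equal to $\pm1$ with probability $q(1\pm t)/2$. Set
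\begin{align*}
Q_{\pm1}&=(1-\eta)\nu_0+(\eta\pm yz)\phi, & P_{\pm1}&=Q_{\pm1}-(y-x)(\pm1-t)A,\\
Q_0&=\{(1-q\eta)\phi-q(1-\eta)\nu_0\}/(1-q), & P_0&=Q_0 .
\end{align*}
For large $n$ these are probability measures, because $y\sqrt{\log n}\to0$, $q\nu_0\le\phi$ and $(y-x)/r\to0$. Since $E\omega=qt$, we have
\[
EP_\omega=EQ_\omega=(1+\theta z)\phi .
\]

Form $N=\lceil2/(\eta V)\rceil$ disjoint groups of $M=\lfloor m/N\rfloor$ coordinates. Note that $N=m^{o(1)}$. Mark one coordinate in each group, uniformly and independently, using the same marks for all observations. Given $\omega$, draw the marked coordinates from $P_\omega$ and the others from $Q_\omega$, all independently.

The margins still need a small correction. Put $1-\zeta=e^{-\theta^2/2}(1-2n^{-2})$, so that $\zeta=o(1/n)$. As $e^{\theta z}\ge1+\theta z$, the measure $N(\theta,1)-(1-\zeta)(1+\theta z)\phi$ is nonnegative, with mass $\zeta$. With probability $\zeta$, replace all coordinates of an observation by one common draw from this measure, normalized. Every margin is now exactly $N(\theta,1)$.

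\emph{The laws belong to the class.} We have $\mu(P_0)=0$ and
\[
\mu(P_{\pm1})=\pm x\mp y(1-s^2)+(y-x)t .
\]
Since $\sqrt q\,y|t|=y|h|/\sqrt n$, it follows that $\|\mu(P_\omega)-\theta\|\le\sqrt{(1-\eta)V}+o(n^{-1/2})$. The conditional variance of the average of the marked coordinates has mean at most $1/N\le\eta V/2$. The correction contributes
\[
1-(1-\zeta)\int(z-\theta)^2(1+\theta z)\,d\phi=1-(1-\zeta)(s^2+\theta^2-2\theta^2s^2)=o(1/n).
\]
As $nV\to\infty$, the average of the marked coordinates has variance at most $V$ for large $n$.

\emph{The marks cannot be detected.} Call the null model the one with no correction and with all coordinates drawn from $Q_\omega$. Omitting the correction changes the law of the sample by at most $n\zeta=o(1)$ in total variation. Let $L=dP_\omega/dQ_\omega$. From $Q_{\pm1}\ge(1-\eta)\nu_0$ we get $\sup|L-1|\to0$ and, under the null model,
\[
E(L-1)^2\le\frac{q(y-x)^2(1+|t|)^2}{(1-\eta)r^2}=\{2+o(1)\}(1-\eta)\delta .
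\]
Take $\lambda=\eta/2$. A Taylor expansion gives
\[
EL^{1+\lambda}\le1+\lambda(1+\lambda)(1-\eta)\delta\{1+o(1)\}\le1+\lambda(1-\eta/2)\delta
\]
for large $n$. Let $\Lambda_j$ be the product of these ratios over the $n$ observations on coordinate $j$. With $\ell=m^{1-\eta/4}$,
\[
E\{\Lambda_j1(\Lambda_j>\ell)\}\le\ell^{-\lambda}m^{\lambda(1-\eta/2)}=m^{-\lambda\eta/4}.
\]
Given $\omega_1,\dots,\omega_n$, the $\Lambda_j$ are i.i.d.\ with mean one, and the likelihood ratio of a group is their average over that group. Splitting at $\ell$ gives
\[
E\Big|\frac1M\sum_{j=1}^M\Lambda_j-1\Big|\le2m^{-\lambda\eta/4}+\sqrt{\ell/M}.
\]
The groups are conditionally independent, and $N$ times the right side tends to zero. So the law of the sample, averaged over the marks, is within $o(1)$ of the null model in total variation. This is uniform over bounded $h$.

\emph{Reduction to a normal shift.} The measures $Q_\omega$ do not depend on $h$. The null model is therefore a randomization of $(\omega_1,\dots,\omega_n)$. Under $h=0$, the log-likelihood ratio of these variables is
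\[
\sum_i\log\Big(1+\frac{h\omega_i}{\sqrt{nq}}\Big)=h\Delta_n-\frac{h^2}2+o_p(1),\qquad\Delta_n=\frac{\sum_i\omega_i}{\sqrt{nq}}\overset{D}{\to}N(0,1).
\]
We use the H\'ajek--Le Cam theorem \citep[Theorem 3.11.5]{vdvw}. Under such an expansion, any estimators $\hat h$ satisfy
\[
\sup_F\,\liminf_n\,\max_{h\in F}E_h\min\{(\hat h-h)^2,C\}\ge E\min(G^2,C)
\]
for every $C>0$, where $F$ ranges over finite sets and $G$ is standard normal. The loss is bounded, so the inequality carries over to the laws constructed above. Letting $C\to\infty$ shows that the minimax risk is at least $\{1-o(1)\}B$.

Finally, $\sqrt B=\sqrt{(1-\eta)V}+(1-\eta)r\sqrt{2\delta}$. If $V\le\tau(\delta)\log n$, then $\log(1/q)\sim\log(1/\delta)$, and so $r\sqrt{2\delta}\ge\{2-o(1)\}\sqrt{\delta\log(1/\delta)}$. Otherwise $\delta\log(1/\delta)=o(V)$. In both cases
\[
\sqrt B\ge\{1-\eta-o(1)\}\big\{\sqrt V+2\sqrt{\delta\log(1/\delta)}\big\}.
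\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Conclusion and final remarks}\label{sec:final}

For a common sub-model with unspecified dependence, and in the regimes of Corollary \ref{cor:exact}, the worst-case trade-off between sample size, number of terms and efficiency reduces to a problem about one score. No sparsity of the optimal rule is needed, and no eigenvalue condition on the score covariance. The required number of terms is set by $\kappa$. The required sample size is set by $\kappa$, the logarithm of the number of candidates and the tails of the score.

The results have limits. The benchmark has nonnegative weights. When correlations may be negative and $\kappa$ is a power of $m$, Theorem \ref{thm:main} leaves a gap between $\delta_+$ and $\delta_0$. Overlapping sub-vectors, such as all pairs of coordinates, restrict the possible couplings and may allow a smaller risk than our upper bound. Optimality among all estimators is proved only for normal margins. Exact formulas for overlapping designs and for unequal sub-models remain open.

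\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{theorem}{0}

For a law $\nu'$ that is not centred, we define $\Psi_{\nu'}$ by (\ref{eq:psi}), with value $0$ if no pair is feasible.

\begin{lemma}\label{lem:psi}
The function $\Psi=\Psi_\nu$ is nondecreasing and concave, and $\min(V,\sigma^2)\le\Psi(V,\delta)\le\sigma^2$. For $c\ge1$ we have $\Psi(cV,c\delta)\le c\Psi(V,\delta)$. If $W_2(\nu',\nu)\le\varepsilon$, then
\[
\sqrt{\Psi_{\nu'}(V,\delta)}\le\sqrt{\Psi_\nu\big((\sqrt V+\varepsilon)^2,\delta\big)}+\varepsilon .
\]
\end{lemma}

\begin{proof}
Monotonicity is clear. The objective and constraints are linear in the law of $(P,Q)$, which gives concavity. The scaling inequality follows because $\Psi(0,0)\ge0$. The upper bound is Jensen's inequality. For the lower bound take $P=Q$, equal to a point mass at $Z\sim\nu$ with probability $\min(V/\sigma^2,1)$, and to $\nu$ otherwise.

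For the last claim, let $T$ be the Markov kernel of an optimal coupling from $\nu'$ to $\nu$, and let $(P,Q)$ be feasible for $\nu'$. Then $E(PT)=E(QT)=\nu$ and $\KL(PT\|QT)\le\KL(P\|Q)$. By Jensen's inequality, $\|\mu(PT)-\mu(P)\|$ and $\|\mu(QT)-\mu(Q)\|$ are at most $\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $\cZ\subset\R^p$ be finite, and let $\cN$ be a nonempty compact convex set of laws on $\cZ$. Let $v,\delta>0$ and $B>\sup_{\nu'\in\cN}\Psi_{\nu'}(v,\delta)$. Then there are $\alpha,\beta>0$ and functions $a,b$ on $\cZ$, with $\nu'(a+b)\le0$ for all $\nu'\in\cN$, such that
\begin{equation}\label{eq:dual}
|\mu(Q)|^2\le c_0+\alpha|\mu(P)|^2+\beta\,\KL(P\|Q)+Pa+Qb
\end{equation}
for all laws $P,Q$ on $\cZ$, where $c_0=B-\alpha v-\beta\delta$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of finite-dimensional vectors $(EP,EQ,v',\delta',B')$ such that
\[
v'\ge\|\mu(P)\|^2,\qquad\delta'\ge E\,\KL(P\|Q),\qquad B'\le\|\mu(Q)\|^2
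\]
for some random pair of laws on $\cZ$. This set is convex. It is closed because the laws of $(P,Q)$ form a weakly compact set, and $\KL$ is nonnegative and lower semicontinuous.

By hypothesis, $\mathcal C$ does not meet the compact convex set $\{(\nu',\nu',v,\delta,B):\nu'\in\cN\}$. Separate the two sets strictly, and evaluate at nonrandom pairs. We obtain $a,b,\alpha,\beta,c$ and $\varepsilon>0$ with
\[
Pa+Qb+\alpha\{|\mu(P)|^2-v\}+\beta\{\KL(P\|Q)-\delta\}-c\{|\mu(Q)|^2-B\}\ge\max_{\nu'\in\cN}\nu'(a+b)+\varepsilon
\]
whenever $\KL(P\|Q)<\infty$. The directions in which $\mathcal C$ is unbounded force $\alpha,\beta,c\ge0$.

The quantities $|\mu(P)|^2$ and $\KL(P\|Q)$ are nonnegative, and $|\mu(Q)|^2$ is bounded. So we can increase $\alpha$, $\beta$ and $c$ slightly, making them positive, at the cost of the margin $\varepsilon$. Subtract a constant from $b$ so that the maximum is zero, and divide by $c$. This gives (\ref{eq:dual}), which is trivial when the divergence is infinite.
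\end{proof}

\begin{lemma}\label{lem:regret}
Let $\alpha,\beta>0$ and $c_0\in\R$. Suppose that (\ref{eq:dual}) holds for all finitely supported laws on a set $\cZ\subset\R^p$. Then, for every array $z_{ij}\in\cZ$ and every probability vector $w^\ast$, the recursion (\ref{eq:update}) satisfies
\begin{multline*}
\sum_{i=1}^n\Big|\sum_jw^{(i)}_jz_{ij}\Big|^2\le nc_0+\beta H(w^\ast)\\
+\sum_{i=1}^n\Big\{\alpha\Big|\sum_jw^\ast_jz_{ij}\Big|^2+\sum_jw^\ast_ja(z_{ij})+\sum_jw^{(i)}_jb(z_{ij})\Big\}.
\end{multline*}
\end{lemma}

\begin{proof}
Let $F_i(w)$ be the sum of the first two terms in (\ref{eq:update}). Apply (\ref{eq:dual}) to the images $P$ and $Q$ of $w^{(i+1)}$ and $w^{(i)}$ under the map $j\mapsto z_{ij}$. Taking images does not increase the divergence, so
\[
\Big|\sum_jw^{(i)}_jz_{ij}\Big|^2\le c_0+F_i(w^{(i+1)})+\beta\,\KL(w^{(i+1)}\|w^{(i)})+\sum_jw^{(i)}_jb(z_{ij}).
\]
The first-order condition says that $\partial_jF_i(w^{(i+1)})+\beta\log(w^{(i+1)}_j/w^{(i)}_j)$ does not depend on $j$. With convexity of $F_i$, this gives the standard three-point inequality \citep{ct}:
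\[
F_i(w^{(i+1)})+\beta\,\KL(w^{(i+1)}\|w^{(i)})\le F_i(w^\ast)+\beta\,\KL(w^\ast\|w^{(i)})-\beta\,\KL(w^\ast\|w^{(i+1)}).
\]
Sum over $i$, and use $\KL(w^\ast\|w^{(1)})=H(w^\ast)$.
\end{proof}

\begin{lemma}\label{lem:renyi}
If $L=dP/dQ\le1/\eta$ and $\lambda>0$, then
\[
\int L^\lambda\,dP\le1+\lambda(1+\lambda)\eta^{-\lambda}\,\KL(P\|Q).
\]
\end{lemma}

\begin{proof}
The functions $x^{1+\lambda}-(1+\lambda)x+\lambda$ and $x\log x-x+1$ vanish at $x=1$, as do their first derivatives. On $(0,1/\eta]$ the ratio of their second derivatives is $\lambda(1+\lambda)x^\lambda\le\lambda(1+\lambda)\eta^{-\lambda}$. So the first function is at most this constant times the second. Put $x=L$ and integrate with respect to $Q$.
\end{proof}

\end{document}
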